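# How Often Can Worst-Case Pattern Redundancy Recur?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The redundancy of length-$n$ i.i.d. patterns grows roughly as $n^{1/3}$ [1–6], but the sources and sequences that attain this rate change with $n$. We determine, up to absolute constants, which redundancies a single infinite sequence can force at many lengths. A nondecreasing rate $r(n)$ can be forced at all large lengths exactly when $\sum r(n)^3/n^2<\infty$. The worst case can recur indefinitely if each length is the cube of the previous one, but not for any smaller power. A single i.i.d. source cannot attain it infinitely often at any spacing.**

## I. Introduction

A sequential compressor, or a predictor under log loss, is a distribution $Q$ over infinite strings. It spends $\log(1/Q(x^n))$ nats on the prefix $x^n$. Over an unbounded alphabet, no $Q$ has finite redundancy against all i.i.d. sources. One remedy [1] is to encode the *pattern*, in which symbols are numbered by first appearance. For instance, *mississippi* has pattern 12332332442.

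Here a *source* is a discrete distribution $P$ sampled i.i.d., and a *code* is a distribution $Q$ over infinite patterns $\psi$. Write $\psi^n$ for the length-$n$ prefix and $\hat P(\psi^n)=\sup_P P(\psi^n)$. The *regret* of $Q$ on $\psi$ and its *expected redundancy* on $P$ are

$$\hat r_n(Q,\psi)\stackrel{\rm def}{=}\log\frac{\hat P(\psi^n)}{Q(\psi^n)},\qquad \bar r_n(Q,P)\stackrel{\rm def}{=}\mathbb E_P\log\frac{P(\psi^n)}{Q(\psi^n)}.$$

The worst-case and expected pattern redundancies are $\hat R_n=\inf_Q\sup_\psi\hat r_n$ and $\bar R_n=\inf_Q\sup_P\bar r_n$.

Orlitsky, Santhanam and Zhang [1] showed that

$$\left(\tfrac32-o(1)\right)n^{1/3}\le\hat R_n\le\pi\sqrt{2n/3}.\tag{1}$$

After lower bounds in [2, 3], the order of $\bar R_n$ was found in [4] to be $n^{1/3}$ up to logarithmic factors. Acharya, Das, Jafarpour, Orlitsky and Suresh [5] obtained the same exponent in the worst case, proving $\hat R_n=O(n^{1/3}\log^4n)$. Tang [6] lowered this to $O(n^{1/3}\log^{4/3}n)$, the best published bound we know.

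In all these results the adversary is told $n$ in advance. A predictor, however, runs on one sequence and can be evaluated at every length. We therefore ask: *how often can one sequence, or one source, be as hard as the worst case?*

Over a fixed finite alphabet the question hardly arises, since almost every source attains the minimax rate [7, 8]. Fixed-distribution rates have been studied in learning theory [9], and for patterns at the level of vanishing per-symbol redundancy [10]. We know of no work that determines which growth rates of pattern redundancy one source or sequence can force.

## II. Results

Call positive integers $n_1,n_2,\dots$ *checkpoints* if $n_j\ge2n_{j-1}$. Let $g_1=1$, and for $j\ge2$ let

$$g_j\stackrel{\rm def}{=}\min\left\{1,\ \frac{n_j}{n_{j-1}^3}\right\}^{1/5}.$$

The main theorem says that the adversary draws on a reserve of constant capacity. Regret $r$ at length $n$ uses up $r^3/n$, and the wait before checkpoint $j$ restores $g_j$.

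**Theorem 1** (Sequences). *There are absolute constants $c,C>0$ and a code $Q^*$ with the following properties.*

*(a) For every $\psi$ and all checkpoints $n_1,\dots,n_J$ at which $\hat r_{n_j}(Q^*,\psi)\ge0$,*

$$\sum_{j=1}^J\frac{\hat r_{n_j}(Q^*,\psi)^3}{n_j}\le C\Big(1+\sum_{j=2}^Jg_j\Big).$$

*(b) Let infinitely many checkpoints and targets $r_j\ge0$ satisfy*

$$\sum_{j=a}^b\frac{r_j^3}{n_j}\le c\Big(1+\sum_{j=a+1}^bg_j\Big)\qquad\text{for all }a\le b.$$

*Then there is a random pattern $\psi$ such that for every code $Q$, almost surely $\hat r_{n_j}(Q,\psi)\ge r_j$ for all large $j$.*

The code $Q^*$ does not depend on the checkpoints, and its regret never exceeds $\hat R_n+O(\log n)$. Part (a) applies to every run of consecutive checkpoints, so the two parts match up to the constants.

For a source, the reserve is never restored.

**Theorem 2** (Sources). *(a) For every $P$ and all checkpoints, $\sum_j\bar r_{n_j}(Q^*,P)^3/n_j\le C$. Moreover $\bar r_n(Q^*,P)=o(n^{1/3})$, and $P$-almost surely $\limsup_n\hat r_n(Q^*,\psi)/n^{1/3}\le0$.*

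*(b) Let infinitely many checkpoints and targets $r_j\ge0$ satisfy $\sum_jr_j^3/n_j<\infty$. There is a random source $P$, generating a pattern $\psi$, such that for every code $Q$, almost surely both $\bar r_m(Q,P)\ge r_j$ and $\hat r_m(Q,\psi)\ge r_j$ for all large $j$ and all $n_j\le m\le2n_j$.*

If every length counts, sources and sequences obey the same exact test.

**Corollary 3** (Sustained rates). *For nondecreasing $r(n)\ge0$, the following are equivalent.*

1. $\sum_nr(n)^3/n^2<\infty$.
2. *Every code has $\bar r_n\ge r(n)$ for all large $n$ on some source.*
3. *Every code has $\hat r_n\ge r(n)$ for all large $n$ on some sequence.*

For example, $(n/\log^{1+\epsilon}n)^{1/3}$ can be sustained for every $\epsilon>0$, while $(n/\log n)^{1/3}$ cannot.

At sparse checkpoints, sequences are stronger than sources. The fraction of the worst case that one sequence can force repeatedly is

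$$V\stackrel{\rm def}{=}\inf_Q\sup_\psi\liminf_{j\to\infty}\frac{\hat r_{n_j}(Q,\psi)}{\hat R_{n_j}}.$$

**Corollary 4** (Recurrence). *If $n_j/n_{j-1}^3\to\gamma\in[0,1]$, then $V=\Theta(\gamma^{1/15})$, with absolute constants. If $n_j/(n_{j-1}\log n_{j-1})^3\to\infty$, then $V=1$.*

Thus for $n_j\sim n_{j-1}^a$ we have $V=0$ when $1<a<3$, $V>0$ when $a=3$, and $V=1$ when $a>3$.

These tests are sensitive to logarithmic factors, so the bounds of [5, 6] do not suffice for them. We prove the log-free, sequence-dependent bound that is needed. We do not optimize constants, and we make no claim that $Q^*$ is efficiently computable.

Section III collects the tools. Section IV-A outlines the argument, Sections IV-B to IV-D prove the results above, and Section IV-E constructs $Q^*$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## III. Preliminaries

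### A. Shtarkov Sums

For a class $\mathcal V$ of nonnegative functions on a countable set, let $S(\mathcal V)=\sum_y\sup_{v\in\mathcal V}v(y)$. By [11], $\hat R_n=\log\sum_{\psi^n}\hat P(\psi^n)$, and normalizing $\hat P$ attains this value.

The next lemma is the maximal-determinant argument behind Auerbach bases and barycentric spanners [12].

**Lemma 5** (Low dimension). *If $\mathcal V$ spans a space of dimension $d$ and each member has total mass at most $B$, then $S(\mathcal V)\le2dB$.*

*Proof:* Fix coordinates on the span. Choose $v_1,\dots,v_d\in\mathcal V$ whose absolute determinant is at least half its supremum over $\mathcal V^d$. By Cramer's rule, every $v\in\mathcal V$ is a combination of the $v_i$ with coefficients in $[-2,2]$. Hence $v\le2\sum_iv_i$. ∎

### B. Profiles and Poisson Sampling

Let $\mu^n_s$ be the number of times symbol $s$ occurs in the first $n$ positions. The *profile* $\varphi$ is the multiset of nonzero multiplicities, and its *length* is their sum. Every source is uniform on the patterns with a given profile. Hence $\hat P(\varphi)=\sup_PP(\varphi)$ is split equally among the values $\hat P(\psi^n)$ of those patterns.

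Write $\mathrm{poi}(\lambda,\mu)=e^{-\lambda}\lambda^\mu/\mu!$. A finite collection $\Lambda$ of nonnegative parameters generates independent Poisson multiplicities, and $\Lambda(\varphi)$ is the probability that their profile is $\varphi$. If $\Lambda=tP$ and $\varphi$ has length $n$, then

$$\Lambda(\varphi)=\mathrm{poi}(t,n)P(\varphi),\qquad\max_t\mathrm{poi}(t,n)=\mathrm{poi}(n,n)\ge\frac1{e\sqrt n}.\tag{2}$$

**Lemma 6** (Tails). *Let $t\ge0$.*

*(a) If $B$ is binomial with mean at most $b$, then $\Pr[\sqrt B\ge\sqrt b+t]\le e^{-t^2}$.*

*(b) For a source with probabilities $p_s$,*

$$\Pr\left[\exists s:\ \sqrt{\mu^n_s}\ge\sqrt{np_s}+t+1\right]\le ne^{-t^2}.$$

*Proof:* For $y\ge b$, the Chernoff exponent $y\log(y/b)-y+b$ is at least $(\sqrt y-\sqrt b)^2$. This gives (a). Given that position $i$ holds symbol $s$, the count $\mu_s^n-1$ is binomial with mean at most $np_s$, and $\sqrt{\mu^n_s-1}\ge\sqrt{\mu^n_s}-1$. A union bound over $i$ gives (b). ∎

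### C. Complexity of a Profile

For a nonnegative summable vector $p$, let $N_p(y)=|\{s:p_s\ge y\}|$. Define

$$h(x,M)=\min\{x^{1/2}M^{1/2},\ x^{5/6}M^{1/6}\},\qquad\rho(p)=\sum_{x=1,2,4,\dots}h\big(x,N_p(x^2)\big).$$

The *complexity* of $\psi^n$ is $\rho_n\stackrel{\rm def}{=}\rho(\mu^n)+n^{1/4}$. The term $n^{1/4}$ absorbs lower-order errors.

**Lemma 7** (Sum of cubes). *(a) For all checkpoints, $\sum_j\rho(n_jp)^3/n_j\le C\|p\|_1$. In particular, $\rho_n\le Cn^{1/3}$.*

*(b) If $\sqrt{\mu^n_s}\le\sqrt{np_s}+A\sqrt{\log(n+1)}$ for all $s$, then $\rho_n\le\rho(4np)+C_An^{1/4}$, where $C_A$ depends only on $A$.*

*Proof:* (a) Round each $n_j$ up to a power of 4. Each power arises at most twice and $\rho$ is monotone, so it suffices to bound $\sum_{i\ge0}4^{-i}\rho(4^ip)^3$.

Let $N_l=N_p(4^{-l})$, with $l$ ranging over the integers for which $N_l>0$. Then $\sum_l4^{-l}N_l\le\frac43\|p\|_1$. Put $z_{il}=2^{l-i}N_l$ and $\omega_{il}=\min\{z_{il},1/z_{il}\}^{1/6}$. By the definition of $h$,

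$$\rho(4^ip)=\sum_{l\le i}h(2^{i-l},N_l)=\sum_{l\le i}(4^{i-l}N_l)^{1/3}\omega_{il}.$$

The number $z_{il}$ halves when $i$ increases by one, and at least doubles when $l$ does. So $\sum_i\omega_{il}\le C$ and $\sum_l\omega_{il}\le C$. Hölder's inequality gives

$$4^{-i}\rho(4^ip)^3\le C\sum_l4^{-l}N_l\,\omega_{il},$$

and summing over $i$ proves the claim. For the bound on $\rho_n$, take the single checkpoint $n$ and $p=\mu^n/n$.

(b) If $x\ge2A\sqrt{\log(n+1)}$, then $\mu_s^n\ge x^2$ implies $4np_s\ge x^2$. Each smaller $x$ contributes at most $x^{5/6}n^{1/6}$ to $\rho(\mu^n)$. ∎

## IV. Proofs

### A. Overview

Informally, regret $r$ at length $n$ requires about $r$ symbols with probabilities near $r^2/n$. Their total mass is $r^3/n$. Well-separated lengths require different symbols, and a source has only one unit of mass to distribute.

A sequence can change its symbol frequencies between two checkpoints $m<n$. A change of Hellinger size $g$ can bring in mass of order $g$, which is worth regret $(gn)^{1/3}$. But it also lets a code that notices the change save about $mg^2$ nats. The two effects balance at $g^5=n/m^3$.

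The code $Q^*$ collects this saving by betting against exchangeability, in the spirit of [13]. The lower bounds use one random block of symbols for each checkpoint, as in fixed-distribution bounds for learning [9]. For sequences, the blocks fade in and out at the speed just computed.

### B. Upper Bounds

For $m\le n$, we measure the excess of symbol $s$ in the first $m$ positions by

$$\delta^{m,n}_s\stackrel{\rm def}{=}\left(\sqrt{\mu^m_s}-\sqrt{m\mu^n_s/n}-\sqrt{\log n}\right)_+.$$

The following theorem is proved in Section IV-E.

**Theorem 8.** *There is a code $Q^*$ such that for all $n$ and $\psi$,*

$$\hat r_n(Q^*,\psi)\le C\rho_n-\tfrac12\max_{m\le n}\|\delta^{m,n}\|_2^2,\tag{3}$$

*and also $\hat r_n(Q^*,\psi)\le\hat R_n+\log(2n(n+1))$.*

From now on let $G_1=0$ and $G_j=g_2+\dots+g_j$.

*Proof of Theorem 1(a):* Let $w_j=\rho_{n_j}^3/n_j$. By (3) it suffices to bound $\sum_jw_j$. Grouping the indices by $\lfloor G_j\rfloor$ gives at most $1+G_J$ intervals. We show that $W=\sum_{j=a}^bw_j\le C$ on each such interval $[a,b]$.

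We have $\sum_{j=a+1}^bg_j<1$. Hence $n_j=g_j^5n_{j-1}^3<n_{j-1}^3$ for $a<j\le b$. For these $j$, define the vectors $\epsilon_j=\delta^{n_{j-1},n_j}/\sqrt{n_{j-1}}$. The regret at $n_j$ is nonnegative, so (3) yields

$$\|\epsilon_j\|_2\le C\sqrt{\rho_{n_j}/n_{j-1}}=Cw_j^{1/6}g_j^{5/6}.$$

By Hölder's inequality, $\sum_{j=a+1}^b\|\epsilon_j\|_2\le CW^{1/6}$.

Let $v_j$ be the unit vector with coordinates $\sqrt{\mu_s^{n_j}/n_j}$. By the definition of $\delta$, in every coordinate

$$v_{j-1}\le v_j+\epsilon_j+\sqrt{\frac{3\log n_{j-1}}{n_{j-1}}}.$$

Let $p$ be the coordinatewise square of $v_b+\sum_{j=a+1}^b\epsilon_j$. Then $\|p\|_1\le C(1+W^{1/3})$. Iterate the last display. Since the checkpoints at least double, for all $a\le j\le b$ and all $s$ we get

$$\sqrt{\mu_s^{n_j}/n_j}\le\sqrt{p_s}+C\sqrt{\log(n_j+1)/n_j}.$$

So one vector $p$ controls all checkpoints in the interval. By Lemma 7,

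$$W\le C\sum_{j=a}^b\frac{\rho(4n_jp)^3+n_j^{3/4}}{n_j}\le C(\|p\|_1+1)\le C(1+W^{1/3}).$$

Since $W$ is finite, $W\le C$. ∎

*Proof of Theorem 2(a):* Let $p$ be the probability vector of $P$, and let $b_n=\rho(4np)+n^{1/4}$. Apply Lemma 6(b) with $t^2=3\log(n+1)$, then Lemma 7(b) and (3). This gives $\hat r_n\le Cb_n$ with probability at least $1-n^{-2}$. By Borel–Cantelli, the bound almost surely holds for all large $n$. Also $\hat r_n\le Cn^{1/3}$ always, so $0\le\bar r_n\le\mathbb E\hat r_n\le Cb_n$.

Lemma 7(a) gives $\sum_jb_{n_j}^3/n_j\le C$ for all checkpoints. Every infinite set of positive integers contains an infinite sequence of checkpoints, so $b_n=o(n^{1/3})$. ∎

### C. Lower Bounds

We first treat one block, using the distinguishability argument of [7, 8]. Let $L=2^{14}$ and $D=(400L)^2$.

**Lemma 9** (One block). *Let $K\ge1$ and $nq\ge DK^2$. Let $P$ be a random source such that*

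1. *the probabilities $p_1,\dots,p_K$ of $K$ given symbols are independent, with $p_k$ uniform on $[q+(k-1)q/K,\ q+kq/K]$;*
2. *at most $LK$ symbols have probability above $q/8$.*

*If $\psi$ is drawn from $P$, then for every code $Q$ and every $m\ge n$,*

$$\Pr\left[P(\psi^m)\le e^{K/2}Q(\psi^m)\right]\le5ne^{-K/3}.$$

*Proof:* Let $y=nq$, and call a multiplicity of $\psi^n$ *large* if it is at least $y/2$. Say that $\psi^m$ *fits* $P$ if there are at most $LK$ large multiplicities, and at least $K/2$ of the numbers $np_k$ lie within $4\sqrt y$ of a large multiplicity.

A pattern usually fits its own source. Since $\sqrt{y/2}-\sqrt{y/8}\ge K+1$, Lemma 6(b) shows that, except with probability $ne^{-K}$, only symbols of probability above $q/8$ have large multiplicities. Under Poisson sampling, the events $|\mu_k-np_k|>4\sqrt y$ are independent given $P$, and by Chebyshev's inequality each has probability at most $1/8$. At least half of them occur with probability at most $2^K8^{-K/2}=2^{-K/2}$. Conditioning on length $n$ multiplies this by at most $e\sqrt n$. The remaining $\mu_k$ are large, because $y-4\sqrt y\ge y/2$.

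Conversely, a fixed pattern fits few sources. Suppose it has at most $LK$ large multiplicities. The points within $4\sqrt y$ of them have total length at most $8LK\sqrt y$. The $np_k$ are independent and uniform on non-overlapping intervals of length $y/K$. So the expected number of them in this set is at most $8LK^2/\sqrt y\le K/50$. By Chernoff's bound, the pattern fits $P$ with probability at most $(e/25)^{K/2}\le e^{-K}$.

The probability in the lemma is therefore at most

$$ne^{-K}+e\sqrt n\,2^{-K/2}+\mathbb E\sum_{\psi^m\text{ fits }P}e^{K/2}Q(\psi^m).$$

The last term is at most $e^{-K/2}$, and the lemma follows. ∎

Next we combine blocks. Given checkpoints and a bounded positive sequence $\alpha_j$, set

$$w_j=\sum_i\alpha_i2^{-|i-j|/4},\qquad\kappa_j=(w_jn_j)^{1/3},\qquad K_j=\lfloor\kappa_j\rfloor,\qquad q_j=D\kappa_j^2/n_j.$$

Block $j$ has $K_j$ symbols of its own. Their *weights* are independent and distributed as in condition 1, with $K=K_j$ and $q=q_j$. The total weight of the block is at most $2Dw_j$.

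Consecutive $w_j$ differ by a factor of at most $2^{1/4}$. So for $i>j$ and $R=n_i/n_j\ge2^{i-j}$,

$$R^{1/4}\le\kappa_i/\kappa_j\le R^{5/12},\qquad q_i/q_j\le R^{-1/6}.\tag{4}$$

In particular, $K_j$ eventually exceeds a positive multiple of $n_j^{1/4}$.

Suppose $K_j\ge1$. If a block $i>j$ has a weight above $q_j/8$, then $R<2^{24}$ and $\kappa_i<2^{10}\kappa_j$. Since the $\kappa_i$ grow by a factor of at least $2^{1/4}$ at each step, at most $7\cdot2^{10}\kappa_j\le LK_j-1$ weights exceed $q_j/8$.

Consequently, Lemma 9 applies with $(n_j,K_j,q_j)$ to any source that gives block $j$ its weights, gives the other blocks at most their weights, and puts the remaining mass on one extra symbol.

*Proof of Theorem 2(b):* Choose summable $\alpha_j>0$ with $r_j^3/n_j=o(\alpha_j)$, scaled so that $2D\sum_jw_j\le1$. Let $P$ give every block its weights. Note that $r_j=o(K_j)$.

Let $E_j$ be the event that $P(\psi^m)\le e^{K_j/2}Q(\psi^m)$ for some $m\in[n_j,2n_j]$. By Lemma 9, $\sum_j\Pr[E_j]<\infty$. Almost surely, then, only finitely many $E_j$ occur, which proves the claim for $\hat r_m$.

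Also, almost surely $\Pr[E_j\mid P]\le1/2$ for all large $j$. The negative part of $\log(P/Q)$ has $P$-expectation at most $\mathbb E_P[Q/P]\le1$. Hence $\bar r_m\ge K_j/4-1\ge r_j$ for all large $j$. ∎

*Proof of Theorem 1(b):* The constant $c\le1/100$ will be chosen small, and the constants $C$ below do not depend on it. Let

$$\beta=\sqrt c,\qquad\alpha_j=64r_j^3/n_j+cg_j.$$

By hypothesis, the indices with $G_j$ in any interval of length one have $\sum\alpha_j\le130c$. Also $\kappa_j\ge4r_j$, so $K_j/2\ge r_j$ for all large $j$.

Let $P_l$ be the source that multiplies the weights of block $j$ by $e^{-\beta|G_l-G_j|}$ and puts the remaining mass on the extra symbol. Since $|G_i-G_j|\le|i-j|$ and $\beta\le0.1<\frac14\log2$, the total mass of the blocks is at most

$$2D\sum_jw_je^{-\beta|G_l-G_j|}\le C\sum_i\alpha_ie^{-\beta|G_l-G_i|}\le Cc/\beta\le\tfrac12$$

for small $c$. Given the weights, draw the symbols independently, using $P_i$ at the positions in $(n_{i-1},n_i]$, where $n_0=0$. Let $\psi$ be the resulting pattern.

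We compare the first $n_l$ symbols with an i.i.d. sample from $P_l$. For $i<l$ put $d=\beta(G_l-G_i)$. The ratio $Z=P_i/P_l$ lies in $[e^{-d},e^d]$ on the block symbols. It does so on the extra symbol too, since the blocks have mass at most $1/2$ under both sources. From $\mathbb E_{P_l}[(e^d-Z)(Z-e^{-d})]\ge0$ and $\mathbb E_{P_l}Z=1$ we get

$$\mathbb E_{P_l}Z^2\le2\cosh d-1\le e^{d^2}.$$

So the likelihood ratio of the two length-$n_l$ sequences has second moment at most $e^{\Delta_l}$, where

$$\Delta_l=\beta^2\sum_{t=1}^{n_l}\Big(\sum_{j=2}^lg_j\mathbf 1\{t\le n_{j-1}\}\Big)^2\le\beta^2\Big(\sum_{j=2}^lg_j\sqrt{n_{j-1}}\Big)^2$$

by Minkowski's inequality. The definitions give $g_j^6n_{j-1}^3\le g_jn_j\le\kappa_j^3/c$. By (4), for small $c$ and large $l$,

$$\Delta_l\le\beta^2c^{-1/3}\Big(\sum_{j\le l}\sqrt{\kappa_j}\Big)^2\le Cc^{2/3}\kappa_l\le K_l/6.$$

The Cauchy–Schwarz inequality and Lemma 9 for $P_l$ now give

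$$\Pr\left[P_l(\psi^{n_l})\le e^{K_l/2}Q(\psi^{n_l})\right]\le\left(e^{\Delta_l}\cdot5n_le^{-K_l/3}\right)^{1/2}\le\sqrt{5n_l}\,e^{-K_l/12}.$$

This is summable in $l$. Hence almost surely $\hat r_{n_l}\ge K_l/2\ge r_l$ for all large $l$. ∎

### D. Proofs of the Corollaries

*Proof of Corollary 3:* By monotonicity, statement 1 is equivalent to $\sum_jr(2^j)^3/2^j<\infty$. If it holds, Theorem 2(b) with $n_j=2^j$ and $r_j=r(2^{j+1})$ gives statements 2 and 3.

For the converses, take the code $Q^*$ and use the sufficiently large powers of two as checkpoints. Here $\sum_jg_j<\infty$. So statement 1 follows from statement 2 by Theorem 2(a), and from statement 3 by Theorem 1(a). ∎

*Proof of Corollary 4:* By (1), (3) and Lemma 7(a), $\hat R_n=\Theta(n^{1/3})$. In the first case $g_j\to\gamma^{1/5}$. Suppose $Q^*$ has regret at least $\epsilon n_j^{1/3}$ for all large $j$, where $\epsilon>0$. Then Theorem 1(a), applied to long runs of checkpoints, gives $\epsilon^3\le C\gamma^{1/5}$. The matching lower bound is Theorem 1(b) with $r_j=(cg_jn_j)^{1/3}$.

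In the second case, Theorem 8 gives $V\le1$. Fix a code and a prefix $\psi^m$. Extend the prefix to length $n$ by an arbitrary pattern $\psi'$ on new symbols. Giving each old symbol probability $1/n$ shows that

$$\hat P(\psi^n)\ge n^{-m}(1-m/n)^{n-m}\hat P(\psi')\ge(en)^{-m}\hat P(\psi').$$

Summing over $\psi'$, some extension has regret at least $\hat R_{n-m}-m\log(en)$. Each pattern of length $n-m$ has at most $n^m$ extensions to length $n$, none more likely than itself, so $\hat R_n\le\hat R_{n-m}+m\log n$.

Extend in this way from each checkpoint to the next. The regret at $n_j$ is then at least $\hat R_{n_j}-2n_{j-1}\log(en_j)=(1-o(1))\hat R_{n_j}$. ∎

### E. Proof of Theorem 8

Fix $n$. In this section, Shtarkov sums run over profiles of length at most $n$. We use two rules from [5, Lemmas 2–4]. First, $S$ is subadditive over unions of classes. Second, it is submultiplicative when parameter collections are merged, because

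$$(\Lambda\cup\Lambda')(\varphi)=\sum_{\varphi_1\cup\varphi_2=\varphi}\Lambda(\varphi_1)\Lambda'(\varphi_2).$$

We bin the parameters as in [4, 5]. Within a bin we use polynomial approximation, as in local moment matching [14], together with Lemma 5.

**Lemma 10.** *(a) For an integer $k\ge1$, the collections of $m$ parameters in $[k^2,(k+1)^2)$ have $\log S\le C\log^2(m+1)$.*

*(b) For an integer $x\ge1$, the collections of $M$ parameters in $[x^2,4x^2)$ have $\log S\le Ch(x,M)$.*

*(c) The collections of parameters below 4 with sum at most $n$ have $\log S\le C\log^2(n+1)$.*

*Proof:* (a) Assume $m\ge1$. Write $\lambda=k^2+ku$ and expand $\mathrm{poi}(\lambda,\mu)=\sum_{t\ge0}a_t(\mu)u^t$. For complex $u$ we have $|\lambda|\le\operatorname{Re}\lambda+|u|^2/2$, and hence

$$\sum_\mu|\mathrm{poi}(\lambda,\mu)|=e^{|\lambda|-\operatorname{Re}\lambda}\le e^{|u|^2/2}.$$

Cauchy's formula on $|u|=6$ gives $\|a_t\|_1\le e^{18}6^{-t}$. Choose $d\le C\log(m+1)$ so that $b=\sum_{t\ge d}3^t|a_t|$ has $\|b\|_1\le1/(2m)$. In the bin, $0\le u<3$. So $v_u=b+\sum_{t<d}u^ta_t$ satisfies

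$$\mathrm{poi}(\lambda,\cdot)\le v_u\le\mathrm{poi}(\lambda,\cdot)+2b.$$

Consider the measure on profiles induced by $v_{u_1}\otimes\dots\otimes v_{u_m}$. It dominates $\Lambda$ and has mass at most $(1+1/m)^m\le e$. It is symmetric and multilinear in the $v_{u_i}$, which lie in a fixed space of dimension at most $d+1$. These measures therefore span a space of dimension at most $\binom{m+d}{d}\le(m+1)^d$. Lemma 5 gives $S\le2e(m+1)^d$.

(b) Assume $M\ge1$, and let $z=M/x$ and $\tau\in\{1/2,1/6\}$. The range consists of $x$ bins. The logarithm of the number of occupancy vectors $(m_k)$ is at most

$$\log\binom{M+x}{x}\le x\big(\log(1+z)+z\log(1+1/z)\big)\le Cxz^\tau.$$

For each vector, part (a) and concavity give $\log S\le C\sum_km_k^\tau\le Cxz^\tau$. Finally, $h(x,M)=\min_\tau xz^\tau$.

(c) For $\mu\ge1$ we have $\sum_{\lambda\in\Lambda}\mathrm{poi}(\lambda,\mu)\le f_\mu\stackrel{\rm def}{=}n4^{\mu-1}/\mu!$. Choose $d\le C\log(n+1)$ with $\sum_{\mu>d}f_\mu\le1$. Let $\varphi_\mu$ count the multiplicities equal to $\mu$. A union bound over the symbols that realize the multiplicities above $d$ gives

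$$\Lambda(\varphi)\le\prod_{\mu>d}f_\mu^{\varphi_\mu}/\varphi_\mu!.$$

The sum of this over all $(\varphi_\mu)_{\mu>d}$ is at most $e$. There are at most $(n+1)^d$ choices of $\varphi_1,\dots,\varphi_d$. ∎

Lemma 10 is stated in terms of the parameters. The next lemma transfers it to the observed profile.

**Lemma 11.** *For every profile $\varphi$ of length $n$, there is a finite $\Lambda$ with sum $n$ such that $\hat P(\varphi)\le2e\sqrt n\,\Lambda(\varphi)$ and $N_\Lambda(x^2)\le2N_\varphi(x^2/4)$ for all $x\ge2$.*

*Proof:* Some source with finite support, say of size $k$, gives $\varphi$ probability at least $\hat P(\varphi)/2$. Let $\Lambda$ maximize $\Lambda(\varphi)$ over $[0,\infty)^k$. By (2), a maximizer exists, has sum $n$, and satisfies the first inequality.

Let $\lambda\ge4$ be one of its parameters, with multiplicity $\mu$. Halving $\lambda$ multiplies $\Lambda(\varphi)$ by $\mathbb E[e^{\lambda/2}2^{-\mu}\mid\varphi]$, so this expectation is at most 1. When $\mu<\lambda/4$, the integrand exceeds 2. Hence $\Pr[\mu\ge\lambda/4\mid\varphi]\ge1/2$. Summing over the parameters $\lambda\ge x^2$ gives the second inequality. ∎

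We now construct the code. Assign to each $\varphi$ its collection $\Lambda$ from Lemma 11. For $x=2,4,8,\dots$, let $M_x$ count its parameters in $[x^2,4x^2)$. Since $h$ is monotone and homogeneous of degree one,

$$H(M)\stackrel{\rm def}{=}\sum_xh(x,M_x)\le2\sum_xh\big(x/2,N_\varphi(x^2/4)\big)=2\rho(\varphi).$$

At most $(n+1)^{\log_2n}$ vectors $M$ occur. By Lemma 10, the collections with sum $n$ and a given $M$ have $\log S\le C_1H(M)+C\log^2(n+1)$, for an absolute constant $C_1$. Grouping the profiles by $M$ yields

$$\sum_{\varphi\text{ of length }n}\hat P(\varphi)e^{-2C_1\rho(\varphi)}\le e^{C\log^2(n+1)}.\tag{5}$$

It remains to use the order of the symbols. A uniformly random pattern with profile $\varphi$ is obtained by randomly permuting a fixed sequence with that profile. Its first $m$ entries then form a uniformly random $m$-subset of the $n$ entries.

Suppose instead that each entry is selected independently with probability $m/n$. The selected counts of the symbols are then independent binomials with means $m\mu^n_s/n$. Lemma 6(a) gives $\Pr[(\delta^{m,n}_s)^2>t]\le e^{-t}/n$ for $t\ge0$, and therefore

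$$\mathbb E\exp\big((\delta_s^{m,n})^2/2\big)\le1+1/n.$$

There are at most $n$ symbols, and exactly $m$ entries are selected with probability at least $1/(n+1)$. So the average of $\exp(\|\delta^{m,n}\|_2^2/2)$ over the patterns with profile $\varphi$ is at most $e(n+1)$. Summing over $m$ and using (5),

$$\sum_{\psi^n}\hat P(\psi^n)\exp\Big(-2C_1\rho(\mu^n)+\tfrac12\max_{m\le n}\|\delta^{m,n}\|_2^2\Big)\le e^{C\log^2(n+1)}.$$

Let $Q_n$ be the distribution proportional to these summands, and let $Q_n'$ be the distribution proportional to $\hat P(\psi^n)$. Extend both to infinite patterns by appending ones, and set

$$Q^*=\sum_{n\ge1}\frac{Q_n+Q_n'}{2n(n+1)}.$$

The term $Q_n$ gives (3), since $\log^2(n+1)\le Cn^{1/4}$. The term $Q_n'$ gives the second bound of Theorem 8. ∎
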